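Claude

*Autonomous unpublished manuscript*

TECHNICAL NOTE

# Convergence of Steepest Descent for Quasiconvex Functions in Arbitrary Norms

**Abstract.** Kiwiel and Murty proved an alternative for Euclidean steepest descent with Armijo's stepsizes on a $C^1$ quasiconvex function $f:\mathbb R^n\to\mathbb R$: the iterates converge to a stationary point, or else $f$ has no minimizer and they form a divergent minimizing sequence. For $n\ge4$, we determine when this survives a change of norm. It holds for all quasiconvex functions whose gradient has a given concave modulus of continuity if and only if the norm is Euclidean or the modulus is Lipschitz. For each non-Euclidean norm in these dimensions, it fails even for some $C^\infty$ function. A different line search restores it for all norms and all $C^1$ quasiconvex functions. For the Euclidean norm, bounded gradients and $n\ge2$, we also characterize the forcing functions that may be used in Armijo's test.

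**Key Words.** Steepest descent methods, quasiconvex functions, non-Euclidean norms, Armijo's line search, finite length.

## 1. Introduction

Let $\|\cdot\|$ be a norm on $\mathbb R^n$ with dual norm $\|\cdot\|_*$, and let $f:\mathbb R^n\to\mathbb R$ be quasiconvex and of class $C^1$. Steepest descent in this norm is the iteration

$$x^{k+1}=x^k-t_kd^k,\qquad g^k=\nabla f(x^k),\qquad \langle g^k,d^k\rangle=\|g^k\|_*^2=\|d^k\|^2. \tag{1}$$

Given $\alpha\in(0,1)$, Armijo's rule (Ref. 1) takes for $t_k$ the largest $t\in T:=\{1,\frac12,\frac14,\dots\}$ with

$$f(x^k-td^k)\le f(x^k)-\alpha t\langle g^k,d^k\rangle. \tag{2}$$

The $\ell_1$ norm gives greedy coordinate descent, and the $\ell_\infty$ norm gives sign descent. For a Euclidean norm, i.e., one induced by an inner product, Kiwiel and Murty (Ref. 2; see also Ref. 3) proved the following alternative.

**(KM)** Either $\{x^k\}$ converges to a stationary point, or $f$ has no minimizer, $\|x^k\|\to\infty$ and $f(x^k)\downarrow\inf f$.

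We ask how much of this is due to the norm. Write $|\cdot|$ for the standard Euclidean norm and $B$ for its closed unit ball. A *modulus* is a continuous, concave, increasing function $\omega:\mathbb R_+\to\mathbb R_+$ with $\omega(0)=0$. Let $\mathcal F_\omega$ be the class of quasiconvex $f$ such that $|\nabla f(x)-\nabla f(y)|\le\omega(|x-y|)$ for all $x,y$.

**Theorem 1.1. Global Convergence.** Let $n$ and the norm be arbitrary. If $f$ is quasiconvex and $\nabla f$ is Lipschitz on $\mathbb R^n$, then every sequence (1)–(2) satisfies (KM). In the convergent case, $\sum_k\|x^{k+1}-x^k\|<\infty$.

**Theorem 1.2. Divergence.** Let $n\ge4$, and let the norm be non-Euclidean.

(a) There are a quasiconvex $f\in C^\infty(\mathbb R^n)$ with a minimizer and a point $x^0$ for which (1)–(2) determine a unique sequence, and $\|x^k\|\to\infty$.

(b) If $\omega(s)/s\to\infty$ as $s\downarrow0$, then for some $f\in\mathcal F_\omega$, some sequence (1)–(2) lies in a compact level set and does not converge.

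Since $\omega(s)/s$ is nonincreasing, these theorems and Ref. 2 give our main result.

**Corollary 1.1. Characterization.** Let $n\ge4$. Then (KM) holds for all $f\in\mathcal F_\omega$ and all sequences (1)–(2) if and only if the norm is Euclidean or $\omega(s)=O(s)$.

The proof in Ref. 2 rests on a Fejér-type inequality, and such inequalities fail in general norms. Ref. 4 discusses this for a related method and gives a nonsmooth convex example of nonconvergence. Convergence with non-Euclidean directions is known for bounded iterates on analytic functions (Ref. 5) and for coordinate descent on certain structured convex functions (Ref. 6). Length bounds for self-contracted curves (Refs. 7–9) cover Euclidean descent on convex functions with short steps (Refs. 10–11), but our sequences need not be self-contracted. Ref. 12 obtains nonconvergence for exact line searches by prescribing nested level sets, an idea that we also use.

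Sections 2 and 3 prove the two theorems. Section 4 gives a line search that works in every norm, and a sharp form of the sufficient decrease condition of Ref. 2.

## 2. Global Convergence for Lipschitz Gradients

Let $s_k=|x^{k+1}-x^k|$. In all convergence proofs, we may suppose that $g^k\ne0$ for every $k$. In this section, we allow more general directions than those in (1).

**Assumption 2.1.** We have $x^{k+1}=x^k-t_kd^k$ with $t_k$ given by (2), and:

(A1) $f$ is quasiconvex and $\nabla f$ is $L$-Lipschitz;

(A2) $\exists\sigma>0$, $\forall k$: $\langle g^k,d^k\rangle\ge\sigma|g^k|^2$ and $\sigma|d^k|\le|g^k|$.

By equivalence of norms, (1) implies (A2). The first two lemmas are geometric. They use only the existence of $c>0$ and vectors $\nu^k$, $|\nu^k|=1$, such that

$$x^l\in H_k:=\{x:\langle\nu^k,x\rangle\le b_k\}\ \text{ for all } l>k,\qquad b_k:=\langle\nu^k,x^k\rangle-cs_k. \tag{3}$$

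For a finite interval $I$ of indices, put

$$\ell(I)=\sum_{k\in I}s_k,\qquad D(I)=\max_{i,j\in I}\,[\langle\nu^i,x^j\rangle-b_i],\qquad D(\emptyset)=0.$$

**Lemma 2.1.** If (3) holds, then $\ell(I)\le C\,D(I)$ for all $I$, where $C$ depends only on $n$ and $c$.

**Proof.** We show by induction on $m$ that there are $\epsilon_m,C_m>0$ such that $\ell(I)\le C_mD(I)$ whenever the $\nu^i$, $i\in I$, lie within $\epsilon_m$ of some $m$-dimensional subspace. The case $m=n$ is the lemma. For $m=0$, take $\epsilon_0=1/2$, which forces $I=\emptyset$. (Induction on the dimension is also used in Ref. 9, and a finite net of directions in Ref. 8.)

Let the $\nu^i$, $i\in I$, lie within $\epsilon\le\epsilon_{m-1}/2$ of an $m$-dimensional subspace $E$, and let $P$ be the orthogonal projection onto $E$. From left to right, cut $I$ into *blocks*, each as short as possible subject to its normals not lying within $\epsilon_{m-1}$ of an $(m-1)$-dimensional subspace. A remainder may be left. The induction hypothesis applies to the remainder and to each block without its last index. Since $cs_k\le D(J)$ for $k\in J$, the blocks and the remainder satisfy

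$$\ell(J)\le C'D(J)\le C'D(I),\qquad C':=C_{m-1}+1/c. \tag{4}$$

Fix a block $J$. For each nonzero $y\in E$, some $i\in J$ has $|\langle\nu^i,y\rangle|\ge\epsilon_{m-1}|y|/2$, for otherwise all the normals would lie within $\epsilon_{m-1}$ of $E\cap y^\perp$. Choose a maximal $(\epsilon_{m-1}/4)$-separated subset of these normals. Its size is bounded in terms of $n$ and $\epsilon_{m-1}$. Hence, for some $\kappa=\kappa(n,\epsilon_{m-1})>0$ and all $y\in\mathbb R^n$, the average of $|\langle\nu^i,y\rangle|$ over this subset is at least $\kappa|Py|-\epsilon|y|$. Let $w_J$ be the average of the subset.

Let $i',j'\in J$ attain $D(J)$, and set

$$z_J=x^{j'},\qquad v_J=w_J+3C'\nu^{i'}.$$

Consider $y=x^l-z_J$ with $l>\max J$. For $i\in J$, (3) gives $\langle\nu^i,y\rangle\le\ell(J)$, whence

$$\langle\nu^i,y\rangle\le2\ell(J)-|\langle\nu^i,y\rangle|.$$

Also, $\langle\nu^{i'},y\rangle\le-D(J)\le-\ell(J)/C'$. Therefore,

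$$\langle v_J,y\rangle\le-\ell(J)-\kappa|Py|+\epsilon|y|. \tag{5}$$

The vector $v_J$ is a nonnegative combination of normals of $J$ with total weight $K:=1+3C'$. Thus, it lies in $KB$ and within $K\epsilon$ of $E$. Partition $KB$ into $N_0=N_0(n,K,\kappa)$ cells of diameter at most $\kappa$. Let $J_1<\dots<J_p$ be the blocks whose vectors lie in a given cell, and write $z_r=z_{J_r}$, $v=v_{J_p}$. For all $y$,

$$\langle v-v_{J_r},y\rangle\le\kappa|Py|+2K\epsilon|y|.$$

Add this to (5) with $y=z_{r+1}-z_r$, and sum over $r<p$, to get

$$\sum_{r<p}\ell(J_r)\le\langle v,z_1-z_p\rangle+3K\epsilon\,\ell(I).$$

For $i\in J_p$, (4) gives

$$\langle\nu^i,z_1-z_p\rangle=\langle\nu^i,z_1-x^i\rangle+\langle\nu^i,x^i-z_p\rangle\le D(I)+\ell(J_p)\le(1+C')D(I).$$

Summing over the cells, and using (4) for each $J_p$ and for the remainder, we obtain

$$\ell(I)\le\big[N_0K(1+C')+(N_0+1)C'\big]D(I)+3KN_0\epsilon\,\ell(I).$$

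Since $K$ and $N_0$ do not depend on $\epsilon$, we may take $\epsilon_m=\min\{\epsilon_{m-1}/2,\,1/(6KN_0)\}$. □

**Lemma 2.2.** If (3) holds and $\bigcap_kH_k\ne\emptyset$, then $\sum_ks_k<\infty$.

**Proof.** After a translation, $0\in\bigcap_kH_k$, so $b_k\ge0$. Suppose that $\ell_p:=\sum_{k<p}s_k\to\infty$. Lemma 2.1 gives $i=i(p)$ and $j=j(p)<p$ with $\langle\nu^i,x^j\rangle\ge\ell_p/C$. For large $p$, we have $\ell_p/C\le|x^j|\le2\ell_p$. Thus, $j(p)\to\infty$ and

$$\langle\nu^i,x^j/|x^j|\rangle\ge1/(2C).$$

Let $y$ be a cluster point of $x^{j(p)}/|x^{j(p)}|$. By (3), $\langle\nu^k,y\rangle\le0$ for every $k$. Taking $k=i(p)$ shows that $x^{j(p)}/|x^{j(p)}|$ stays at distance at least $1/(2C)$ from $y$, which is absurd. □

**Proof of Theorem 1.1.** We use only Assumption 2.1. By (2) and (A2),

$$f(x^k)-f(x^{k+1})\ge\alpha\sigma^2|g^k|s_k,\qquad s_k\le|g^k|/\sigma. \tag{6}$$

Choose $c\in(0,1)$ with $c[1+L/(2\sigma)]<\alpha\sigma^2$. For $x\in x^k+cs_kB$,

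$$f(x)\ge f(x^k)-cs_k|g^k|-Lc^2s_k^2/2>f(x^{k+1}).$$

Separating this ball from the convex set $\{f\le f(x^{k+1})\}$ gives a half-space $H_k$ as in (3) that contains the latter set.

Suppose that

$$f(z)\le f(x^k)\quad\text{for some }z\text{ and all }k. \tag{7}$$

Then $z\in\bigcap_kH_k$, so $\sum_ks_k<\infty$ and $\{x^k\}$ converges. Test (2) holds for $t\le2(1-\alpha)\sigma^3/L$, so $\inf_kt_k>0$. Since $s_k\ge\sigma t_k|g^k|$, the limit is stationary.

If (7) fails, then $f(x^k)\downarrow\inf f$ and the infimum is not attained. Any cluster point would satisfy (7), so $\|x^k\|\to\infty$. □

## 3. Divergence in Non-Euclidean Norms

In a non-Euclidean norm, gradients that annihilate a vector $e$ can produce steps whose sum is $e$. We use this to make the iterates slide along a sharp edge of a level set.

Write $N=\|\cdot\|_*$. A *cycle* is an $m$-periodic sequence $(u_k,d_k,\lambda_k)_{k\in\mathbb Z}$ with $\lambda_k>0$ and $N(u_k)=\|d_k\|=\langle u_k,d_k\rangle=1$, such that the points $p_0=0$, $p_{k+1}=p_k-\lambda_kd_k$ satisfy

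$$\langle u_k,p_l-p_k\rangle<0\quad\text{for all }l>k. \tag{8}$$

It suffices to check (8) for $l\le k+m$. The *drift* of the cycle is $v=p_m$, and its *cone* is $W=\{x:\langle u_k,x\rangle\le0\ \forall k\}$. Changing the signs of all $u_k,d_k$ gives a cycle with drift $-v$ and cone $-W$.

We need Kakutani's theorem (Ref. 13): a real normed space of dimension at least three is Euclidean if each two-dimensional subspace is the range of a linear projection of norm one.

**Lemma 3.1.** Let $n\ge4$, and let the norm be non-Euclidean. There are a subspace $V$, vectors $e,q\in V$ and vectors $e^*,q^*\in\mathbb R^n$ such that

$$\langle e^*,e\rangle=\langle q^*,q\rangle=1,\qquad\langle e^*,q\rangle=\langle q^*,e\rangle=0,\qquad\|q\|=\min_s\|q+se\|, \tag{9}$$

and the following holds. For all $\tau,\eta>0$, there are a vector $w$ and a cycle with drift $v\in V$ such that

$$|w-q^*-\tau e^*|<\eta,\qquad|v-e|<\eta.$$

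Moreover, $N$ is differentiable at each $u_k$, and on $V$ each functional $u_k$ is a negative multiple of $w$.

**Proof.** We first find $m\in\{2,3\}$, vectors $g_i\ne0$, $d_i\in\partial N(g_i)$ and numbers $\lambda_i>0$, $1\le i\le m$, together with $q,e^*,q^*$ as in (9). With $V:=\{g_1,\dots,g_m\}^\perp$, they will have these properties:

(i) $e:=-\sum_i\lambda_id_i$ and $q$ lie in $V$, and the classes of the $d_i$ span $\mathbb R^n/V$;

(ii) $\langle g_i,d_j\rangle<0$ for $i\ne j$;

(iii) for each $\tau>0$, $\partial N(g_i-\theta w)\to\{d_i\}$ as $\theta\downarrow0$ and $w\to q^*+\tau e^*$.

*Case 1: some face $Q=\partial N(g)$, $g\ne0$, has dimension between $1$ and $n-2$.* Choose $q^*\notin\mathbb Rg$ that is constant on $Q$. Choose $e^*$ attaining its maximum and minimum over $Q$ at unique points $d^+\ne d^-$; almost every vector does so. Scale it so that $\langle e^*,d^+-d^-\rangle=1$. Set

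$$g_1=g,\quad g_2=-g,\quad d_1=d^-,\quad d_2=-d^+,\quad\lambda_1=\lambda_2=1.$$

Take $q\in g^\perp$ with $\langle q^*,q\rangle=1$, and replace it by a point of least norm on $q+\mathbb Re$. Then replace $e^*$ by $e^*-\langle e^*,q\rangle q^*$, which does not affect $d^\pm$. Now (9), (i) and (ii) hold.

If $d\in\partial N(g-\theta w)$, monotonicity of $\partial N$ gives $\langle w,d-d'\rangle\le0$ for all $d'\in Q$. So each limit of such $d$ lies in $Q$ and minimizes $q^*+\tau e^*$ there, i.e., equals $d^-$. The argument for $g_2$ is symmetric. This proves (iii).

*Case 2: all such faces have dimension $0$ or $n-1$.* Those of dimension $n-1$ have disjoint nonempty interiors in the unit sphere, so $N$ is differentiable outside countably many rays. The planes through $0$ containing none of these rays are dense. The planes that are ranges of norm-one projections in $(\mathbb R^n,N)$ form a closed set, which is proper by Kakutani's theorem. Hence, some plane $\Pi$ is not such a range, and $N$ is differentiable at each point of $\Pi\setminus\{0\}$.

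The quotient space $Y=\mathbb R^n/\Pi^\perp$ has dual $(\Pi,N)$. Each unit vector $y\in Y$ has exactly one representative of norm one, namely $\Lambda(y)=\nabla N(g)$, where $g\in\Pi$ is any norming functional of $y$. In particular, $g$ norms no other unit vector of $Y$. The map $\Lambda$ is not the restriction of a linear map, since the adjoint of that map would be a norm-one projection onto $\Pi$. The unit circle of $Y$ is connected, and linear maps that agree on an arc coincide. So there is a unit vector $y_1$ near which $\Lambda$ agrees with no linear map.

By the intermediate value theorem, there are unit vectors $y_2,y_3$ with $y_1+y_2+y_3=0$. Any two of the three are independent. If $g_i$ norms $y_i$ and $\{i,j,l\}=\{1,2,3\}$, then

$$\langle g_i,y_j\rangle=-1+\langle g_i,-y_l\rangle<0.$$

By compactness, these inequalities persist when $y_1$ is replaced by a nearby unit vector $y$, and $g_1$ by a norming functional of $y$. Also, $y+\lambda_2y_2+\lambda_3y_3=0$ with $\lambda_2,\lambda_3>0$. By the choice of $y_1$, some such $y$ satisfies

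$$\Lambda(y)+\lambda_2\Lambda(y_2)+\lambda_3\Lambda(y_3)\ne0.$$

Take these three representatives as $d_1,d_2,d_3$, with $\lambda_1=1$. Then $V=\Pi^\perp$ and $0\ne e\in V$. Since $\dim V=n-2\ge2$, there are $q\in V$ and $e^*,q^*$ satisfying (9). Properties (i) and (ii) hold, and (iii) follows from differentiability at $g_i$.

*Conclusion in both cases.* Let $\theta\downarrow0$ and $w\to q^*+\tau e^*$, with $N$ differentiable at all $g_i-\theta w$; for each $\theta$, almost every $w$ qualifies. Put

$$u_i=(g_i-\theta w)/N(g_i-\theta w),\qquad d_i'=\nabla N(u_i).$$

By (i) and (iii), there are $\lambda_i'\to\lambda_i$ with $v:=-\sum_i\lambda_i'd_i'\in V$, and $v\to e$. It remains to check (8) for $(u_i,d_i',\lambda_i')$, extended periodically. It is trivial for $l=k+1$. It eventually holds for $l=k+m$, because $\langle w,v\rangle\to\tau$. For $m=3$ and $l=k+2$, the left side is $\langle u_k,v+\lambda'_{k+2}d'_{k+2}\rangle$, which has a negative limit by (ii). □

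A *run* for a function $F$ is a finite sequence that obeys (1) for $F$, with $t_k=1$ and

$$F(x^k)-F(x^{k+1})\ge\|\nabla F(x^k)\|_*^2.$$

The next lemma realizes many small copies of a cycle as a run.

**Lemma 3.2.** Consider a cycle with drift $v$ and cone $W$, points $a$ and $b=a+v$, and closed convex sets $Z'\subset Z$ with $a\in Z$ and $b\in Z'\subset b+W$. Let $\epsilon,\zeta>0$ and $U=Z+\epsilon B$. There are $A\in(0,\zeta]$, $\epsilon'>0$ and a quasiconvex $C^\infty$ function $F:\mathbb R^n\to[0,A]$ such that:

(a) $F=A$ outside $U$, and $F=0$ on $Z'+\epsilon'B$;

(b) some run for $F$ leads from $a$ to $b$ within distance $\epsilon$ of $[a,b]$, and at each of its points before $b$, $0<F<A$ and $\nabla F$ is a positive multiple of some $u_i$.

In addition, either one of the following can be arranged:

(c) if $\omega(s)/s\to\infty$ as $s\downarrow0$, then $|\nabla F|\le\zeta$ and $\nabla F$ has modulus $\zeta\omega$;

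(d) if $U\cap RB\subset b+W$, then the partial derivatives of $F$ of order at most $R$ are bounded by $\zeta$ in the interior of $RB$.

**Proof.** Let $H=2+\max_i\lambda_i^2$ and $Y_k=-Hk$ for $k\le0$. There are $\kappa>0$ and smooth functions $\beta_1,\dots,\beta_m:\mathbb R\to\mathbb R$ with $\beta_i'>0$ such that

$$\beta_i(Y_k)=\langle u_i,p_k\rangle,\quad\beta_i'(Y_k)=1/\lambda_i,\qquad\text{if }k<0,\ k\equiv i\pmod m, \tag{10}$$

$$\beta_i(Y_k)\ge\langle u_i,p_k\rangle+2\kappa,\qquad\text{for all other }k\le0. \tag{11}$$

Indeed, by (8), the values prescribed in (10) increase with $Y_k$, and each exceeds $\langle u_i,p_l\rangle$ for all $l>k$. At the remaining nodes, we may thus take values just below the next higher prescribed value. We make $\beta_i'$ periodic for large arguments and constant for negative ones. Then one $\kappa$ serves for all $k$, and $\beta_i'$, $1/\beta_i'$, $\beta_i''$ are bounded.

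Fix smooth nondecreasing functions $\Theta,\gamma,\chi$ on $\mathbb R$ as follows:

- $\Theta$ is convex, $\Theta=0$ on $(-\infty,-1]$, $\Theta'>0$ elsewhere, and $\Theta(0)=1$;
- $\gamma$ is convex, $\gamma(s)=0$ for $s\le0$, and $\gamma(s)=s-\frac12$ for $s\ge1$;
- $\chi(s)=s$ for $s\le\frac12$, and $\chi(s)=1$ for $s\ge1$.

Mollifying, shifting and scaling $\operatorname{dist}(\cdot,Z)$ gives a smooth convex $h$, with bounded first and second derivatives, such that $h\le0$ on $Z+(\epsilon/3)B$ and $h\ge2$ outside $U$.

Take a large integer $M$ and numbers $\mu\ge1$, $A\ge3mH/M$. Put $G=A\gamma(\mu h)/\mu$ and $X=M(x-b)$. Define $Y$ as a function of $x$, or of $X$, by

$$\Theta\big(M^2G(x)-Y\big)+\sum_{i=1}^m\Theta\Big(\frac{\langle u_i,X\rangle-\beta_i(Y)}{\kappa}\Big)=1. \tag{12}$$

As $Y$ increases, the left side falls from $\infty$ to $0$, with negative derivative wherever it is positive. It is convex in $x$. Hence, $Y$ is well defined, smooth and quasiconvex, and $Y\ge M^2G\ge0$. Set

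$$F=A\chi\big(Y/(AM^2)\big).$$

Outside $U$, we have $G\ge A$ and so $F=A$. Since $\beta_i(0)\ge2\kappa$,

$$Y=M^2G(x)\quad\text{whenever }\langle u_i,X\rangle\le\kappa\text{ for all }i. \tag{13}$$

This gives (a) for small $\epsilon'$.

The points $b+p_k/M$, $-mM\le k\le0$, lead from $a$ to $b$ and lie within $O(1/M)$ of $[a,b]$. For large $M$, $G$ vanishes near them. Let $k<0$ and $k\equiv i\pmod m$. By (10)–(11), $Y=Y_k$ at $X=p_k$, and (12) reduces nearby to $\beta_i(Y)=\langle u_i,X\rangle$. Since $Y_k/(AM^2)\le1/3$, at this point

$$F=Y_k/M^2,\qquad\nabla F=\lambda_iu_i/M.$$

Thus, $\lambda_id_i/M$ is a direction allowed in (1). The unit step reaches $b+p_{k+1}/M$ and lowers $F$ by $H/M^2\ge\lambda_i^2/M^2$. This proves (b).

For (c), take $A=3mH/M$ and $\mu=M$. As a function of $X$,

$$M^2G=3mH\,\gamma\big(Mh(b+X/M)\big)$$

has first and second derivatives bounded independently of $M$. At a solution of (12), all arguments of $\Theta$ are nonpositive, and some term is at least $1/(m+1)$. So the first and second derivatives of the left side in $(X,Y)$ are bounded, and its $Y$-derivative is bounded away from zero. Implicit differentiation gives $|\nabla F|\le C/M$ and $|\nabla^2F|\le C$, with $C$ independent of $M$. Hence,

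$$|\nabla F(x)-\nabla F(y)|\le2C\min\{1/M,|x-y|\}.$$

As $\omega$ is concave and increasing, this is at most $\zeta\omega(|x-y|)$ once $2C/M\le\zeta\omega(1/M)$. Thus, (c) holds for large $M$.

For (d), take $\mu=1$. By (13) and (a), $F=A\chi(\gamma(h))$ on $RB$. This does not involve $M$, so we may first choose $A$ small and then $M$ large. □

**Lemma 3.3.** Let $U_0\supset U_1\supset\cdots$ be subsets of $\mathbb R^n$. Let $F_j:\mathbb R^n\to[0,A_j]$ be continuous and quasiconvex, with $F_j=A_j$ outside $U_j$ and $F_j=0$ on $U_{j+1}$, where $A_j>0$ and $\sum_jA_j<\infty$. Then $f=\sum_jF_j$ is quasiconvex. If $0<F_j(x)<A_j$, then $f-F_j$ is constant near $x$, and

$$f(x)-f(y)\ge F_j(x)-F_j(y)\quad\text{for all }y\in U_j.$$

**Proof.** Let $T_j=\sum_{l\ge j}A_l$. The terms with $l<j$ vanish on $U_j$, which contains the open set $\{F_j<A_j\}$. The terms with $l>j$ sum to at most $T_{j+1}$, with equality on the open set $\{F_j>0\}$. This gives the last two assertions. It also gives $\{f\le s\}=\{F_j\le s-T_{j+1}\}$ for $T_{j+1}\le s<T_j$, and $\{f\le0\}$ is the intersection of these convex sets. □

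Consequently, successive runs from Lemma 3.2 join into a sequence (1)–(2) for $f$, with $t_k=1$ for every $\alpha$.

**Proof of Theorem 1.2(a).** Apply Lemma 3.1 with $\tau_j=1/[8(j+1)]$ and $\eta_j=4^{-j}\delta$ to get $w_j$, $v_j$ and cones $W_j$. Let $a_0=0$ and $a_{j+1}=a_j+v_j$, so that $a_j\in V$ and $a_j=je+O(\delta)$. For small $\delta$, (9) gives

$$0<\langle w_j,v_l\rangle<\tfrac14\quad(l\ge j),\qquad\langle w_j,q-a_{j+1}\rangle>\tfrac34,\qquad\langle e^*,a_j\rangle\ge j-1.$$

Let $Z_j$ be the closed convex hull of $q$ and the $a_l$, $l\ge j$. Since $W_j\cap V=\{x\in V:\langle w_j,x\rangle\ge0\}$, we have $Z_{j+1}\subset a_{j+1}+W_j$.

Consider $x=(1-s)q+sx'$, where $0\le s\le1$, $j\ge1$ and $x'\in\operatorname{conv}\{a_l:l\ge j\}$. If $s\le\frac12$, then $\langle w_j,x-a_{j+1}\rangle\ge\frac14$. If $s>\frac12$, then $\langle e^*,x\rangle\ge(j-1)/2$. So, for large $j$, the compact set $Z_j\cap(\sqrt j+1)B$ lies in the interior of $a_{j+1}+W_j$. The hypothesis of Lemma 3.2(d) then holds with $R=\sqrt j$ for all small $\epsilon$.

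Apply Lemma 3.2 successively to the pairs $Z_j\supset Z_{j+1}$, with $\zeta=2^{-j}$ and with option (d) for large $j$. Each time, take $\epsilon\le1$ no larger than the preceding $\epsilon'$. The series $f=\sum_jF_j$ converges locally uniformly with all its derivatives. By Lemma 3.3, $f$ is quasiconvex and the runs form a sequence (1)–(2). This sequence tends to infinity, although $f(q)=0=\min f$. Each direction is unique, because $N$ is differentiable at each gradient encountered. □

**Proof of Theorem 1.2(b).** Let $\sigma_j=(-1)^j$, $a_0=0$ and $\epsilon_0=1$. Suppose that the runs built so far end at $a_j$, and that the functions built so far vanish on $S_j+2\epsilon_jB$, where

$$S_j=[a_j,a_j+\sigma_je],\qquad0<\epsilon_j\le2^{-j}.$$

Apply Lemma 3.1, and put

$$b=a_j+\sigma_jv,\qquad a_{j+1}=b+2\sigma_j\tau q.$$

Choose $\tau$, and then $\eta$, so small that both points are within $\epsilon_j$ of $a_j+\sigma_je$, and $\langle w,2\tau q-se\rangle>0$ for $0\le s\le1$. Then $S_{j+1}\subset b+\sigma_jW$.

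Use Lemma 3.2 with the cycle of drift $\sigma_jv$, with $\epsilon=\epsilon_j$, and with

$$Z'=\operatorname{conv}(S_{j+1}\cup\{b\}),\qquad Z=\operatorname{conv}(Z'\cup\{a_j\})\subset S_j+\epsilon_jB.$$

This gives a run from $a_j$ to $b$, and a number $\epsilon'$.

By (9) and the Hahn–Banach theorem, $d=-\sigma_jq/\|q\|$ has a norming functional $u$ with $\langle u,e\rangle=0$. The triple $(u,d,2\tau\|q\|)$ is a cycle of period one, with drift $a_{j+1}-b$ and a cone containing $\mathbb Re$. Use Lemma 3.2 again with this cycle, the sets $Z'\supset S_{j+1}$ and $\epsilon=\epsilon'$. This gives a run from $b$ to $a_{j+1}$, and a suitable $\epsilon_{j+1}$.

In both applications, use option (c) with $\zeta=2^{-j-2}$. By Lemma 3.3, the sum $f$ of all these functions belongs to $\mathcal F_\omega$, and the runs form a sequence (1)–(2). The level set $\{f\le f(a_0)\}$ lies in $S_0+2B$. The sequence passes through every $a_j$, and $|a_{j+1}-a_j|\to|e|>0$. □

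**Remark 3.1.** Case 1 of Lemma 3.1 needs only $n\ge3$. Hence, Theorem 1.2 also holds for all polyhedral norms on $\mathbb R^3$, including $\ell_1$ and $\ell_\infty$. We do not classify all norms for $n\le3$. In our examples, the values $f(x^k)$ do tend to $\min f$. The functions have flat regions away from the iterates, so they are not pseudoconvex.

## 4. Discussion of Other Line Searches

First, the functions in Theorem 1.2 cannot be convex. For convex $f$, the gradient inequality and (6) give (3) with $\nu^k=g^k/|g^k|$ and $H_k\supset\{f\le f(x^{k+1})\}$. Then (7) implies convergence, by Lemma 2.2.

Second, one can enforce (3) for quasiconvex $f$ by testing the gradient at the trial point, in the spirit of the relative error criterion of Ref. 14. Stop if $g^k=0$. Otherwise, let $t_k$ be the largest $t\in T$ with

$$\langle\nabla f(x^k-td^k),d^k\rangle>\alpha\,\|\nabla f(x^k-td^k)\|_*\,\|d^k\|. \tag{14}$$

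By continuity, (14) holds for small $t$.

**Theorem 4.1. Convergence in Every Norm.** For every norm and every quasiconvex $f\in C^1(\mathbb R^n)$, each sequence given by (1) and (14) satisfies (KM). In the convergent case, it has finite length.

**Proof.** By quasiconvexity, $f(y)\le f(x^{k+1})$ implies $\langle g^{k+1},y-x^{k+1}\rangle\le0$. For such $y$, (14) gives

$$\langle g^{k+1},x^k-y\rangle>\alpha\|g^{k+1}\|_*\|x^k-x^{k+1}\|.$$

Hence, $f(x^k)>f(x^{k+1})$, and (3) holds with $\nu^k=g^{k+1}/|g^{k+1}|$ and $H_k\supset\{f\le f(x^{k+1})\}$. Under (7), Lemma 2.2 gives finite length and a limit $\bar x$.

If $\nabla f(\bar x)\ne0$, then $t_k\to0$, so (14) fails at $2t_k$ for large $k$. This is impossible, since $\nabla f(x^k-2t_kd^k)-g^k\to0$, $\langle g^k,d^k\rangle=\|g^k\|_*\|d^k\|$ and $\alpha<1$. If (7) fails, we conclude as in Section 2. □

Third, return to the norm $|\cdot|$. Given a forcing function $\phi$ with $0<\phi(t)\le\alpha t$ on $T$, let $t_k$ be the largest $t\in T$ with

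$$f(x^k-tg^k)\le f(x^k)-\phi(t)|g^k|^2. \tag{15}$$

Ref. 2 proves (KM) when $\phi(t)\ge\beta t^2$ with $\beta>0$. For functions with bounded gradient, the critical order is cubic.

**Theorem 4.2. Admissible Forcing Functions.** Let $n\ge2$. Euclidean steepest descent with (15) satisfies (KM), for every starting point and every quasiconvex $f\in C^1(\mathbb R^n)$ with bounded gradient, if and only if

$$\sum_{t\in T}t^3/\phi(t)<\infty. \tag{16}$$

In particular, $\phi(t)=\alpha t^p$ with $p\ge1$ is admissible exactly when $p<3$.

**Proof.** *Sufficiency.* As before, we may assume (7). Let $\Gamma=\sup|\nabla f|$ and $\Delta_k=f(x^k)-\lim_lf(x^l)$. The ball $z+(\Delta_k/\Gamma)B$ lies in $\{f\le f(x^k)\}$; this device is familiar from subgradient methods (cf. Ref. 15). Thus, $\langle g^k,x^k-z\rangle\ge|g^k|\Delta_k/\Gamma$, and

$$|x^{k+1}-z|^2\le|x^k-z|^2+s_k(s_k-2\Delta_k/\Gamma).$$

Call $k$ *bad* if the last term is positive. Since $s_k\le\Gamma t_k$, a bad $k$ has $\Delta_k<\Gamma^2t_k/2$. So the bad steps with $t_k=t$ together lower $f$ by at most $\Gamma^2t/2$, while each lowers it by at least $\phi(t)s_k^2/t^2$. Therefore,

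$$\sum_{k\text{ bad}}s_k^2\le\frac{\Gamma^2}{2}\sum_{t\in T}\frac{t^3}{\phi(t)}<\infty.$$

The rest follows Ref. 2. The sequence is bounded, and taking a cluster point as $z$ shows that it converges. If the limit were not stationary, then $t_k\to0$, and the failure of (15) at $2t_k$ would contradict the mean-value theorem, since $\phi(t)\le\alpha t$.

*Necessity.* It suffices to take $n=2$, since $f$ may ignore further coordinates. Let $\tau_i=2^{-i}$ and $E_i=\min\{1,\tau_i^3/\phi(\tau_i)\}\ge\tau_i^2$. If (16) fails, then $\sum_iE_i=\infty$. Choose $\gamma_i\downarrow0$ with $\gamma_0=1$, $\gamma_{i+1}\ge\gamma_i/2$ and $\sum_i\gamma_i^2E_i=\infty$. Put

$$r_i=\gamma_i\tau_i,\qquad M_i=\lfloor E_i/\tau_i^2\rfloor\ge1.$$

Then $M_ir_i^2\le1$ and $\sum_iM_ir_i^2=\infty$.

Stage $i$ consists of $M_i$ consecutive indices $k$, at which $w_k$ takes the values $r_i[1-l/(4M_i)]$, $l=0,\dots,M_i-1$. With a sign $\sigma_i$ for each stage, define

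$$x^k=(p_k,(-1)^kw_k),\qquad p_0=0,\qquad p_{k+1}=p_k+\sigma_iw_k(w_k+w_{k+1})/30.$$

Stage $i$ moves $p_k$ by an amount between $M_ir_i^2/60$ and $1/15$. So the signs can be chosen to keep $|p_k|\le1$, with $p_k>\frac12$ and $p_k<-\frac12$ both occurring infinitely often. It remains to find an $f$ generating this sequence.

For $k$ in stage $i$, let $g^k=(x^k-x^{k+1})/\tau_i$, so that $|g^k|\le3\gamma_i$. This vector is an outer normal at $x^k$ to the polygon

$$K_k=\{(p,y):|p|\le1+w_k,\ |y|\le w_km_k(p)\},\qquad m_k(p)=\min\{1,1+\sigma_i(p-p_k)/30\}.$$

Here $0.9\le m_k\le1$ on $[-2,2]$. Within a stage, $m_{k+1}\le m_k$. Between stages, $w_{k+1}\le2w_k/3$. In both cases, $w_km_k-w_{k+1}m_{k+1}\ge0.7(w_k-w_{k+1})$ on $[-2,2]$, and so

$$K_{k+1}+\tfrac12(w_k-w_{k+1})B\subset K_k.$$

With $\delta_k=r_i/(64M_i)$, this margin is at least $8\max\{\delta_k,\delta_{k+1}\}$. Hence, the sets $K_k'=K_k-\delta_kg^k/|g^k|$ and $U_k=K_k'+2\delta_kB$ satisfy $U_{k+1}\subset K_k'$.

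Let $A_k=2\phi(\tau_i)|g^k|^2$. Since $M_i\phi(\tau_i)\le\tau_i$, we have $A_k/\delta_k=O(\gamma_i)$, and thus $\sum_kA_k<\infty$. Choose a $C^1$ function $\chi_k$, equal to $0$ on $(-\infty,0]$ and to $A_k$ on $[2\delta_k,\infty)$, with

$$\chi_k(\delta_k)=A_k/2,\qquad\chi_k'(\delta_k)=|g^k|,\qquad0\le\chi_k'\le|g^k|+A_k/\delta_k.$$

Let $f=\sum_k\chi_k(\operatorname{dist}(\cdot,K_k'))$. The gradients of the terms are nonzero on disjoint sets and tend uniformly to zero. So $f$ is $C^1$ with bounded gradient. By Lemma 3.3, $f$ is quasiconvex, $\nabla f(x^k)=g^k$, and $t=\tau_i$ satisfies (15).

For $t\ge2\tau_i$, the trial point has $|y|\ge w_k+2w_{k+1}>w_k+2\delta_k$. It therefore lies outside $\{f\le f(x^k)\}=K_k'+\delta_kB$ and is rejected. Thus, $t_k=\tau_i$, and the method generates the bounded, nonconvergent sequence $\{x^k\}$. □
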